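\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cR}{\mathcal R}
\newcommand{\cA}{\mathcal A}
\newcommand{\bigO}{\mathcal O}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Accelerated primal-dual methods with few distinct linear systems: an iterated-logarithm lower bound and a matching algorithm}
\author{Claude}
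\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The primal-dual algorithm of He and Fang solves smooth convex-concave problems with bilinear coupling $\langle Kx,y\rangle$ at the rate $\bigO(1/k^2)$. Each iteration solves a linear system with a new matrix $I+\lambda^2K^\top K$. We determine how many different shifts $\lambda>0$ this rate requires. We work in a black-box model of unrestricted dimension, in which $K$ is available through matrix-vector products and such solves. The Lipschitz constants of the gradients, the norm of $K$ and the initial distance to a saddle point are at most one. With at most $p$ distinct shifts, the optimal number of oracle calls for reducing the primal-dual gap, or the stationarity residual, to a given small $\eps$ is
\[
\Theta\Big(\sqrt{\eps^{-1}\log^{(p)}(1/\eps)}\Big).
\]
Here $\log^{(p)}$ is the $p$-fold iterated logarithm, truncated below at one, and the constants are absolute. Thus no bounded number of shifts preserves the accelerated rate, while $\log^*(1/\eps)$ shifts do. We also find the complexity, up to absolute constants, for every prescribed set of shifts. The lower bounds hold for randomized methods that choose their shifts adaptively and know both convex functions completely.
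\end{abstract}

\section{Introduction}

Many models in imaging, learning and constrained optimization take the form
\begin{equation}\label{prob}
\min_{x\in\R^n}\max_{y\in\R^m}\ \cL(x,y):=f(x)+\ip{Kx}{y}-g(y),
\end{equation}
where $f$ and $g$ are convex with Lipschitz continuous gradients and $K\in\R^{m\times n}$. For methods that use $K$ only through matrix-vector products, the optimal worst-case order of the duality gap is $1/k$ \cite{CLO,OX}. He and Fang \cite{HF} discretize an inertial dynamical system and obtain a primal-dual gap $\bigO(1/k^2)$ without strong convexity. For noncritical parameters they improve this to $o(1/k^2)$ and bound the stationarity residual by $o(1/k)$.

The faster rate comes from treating the coupling implicitly. Iteration $k$ of their algorithm minimizes a quadratic function whose Hessian is a multiple of
\begin{equation}\label{eq:matrix}
I+\lambda^2K^\top K,
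\end{equation}
where $\lambda=\sqrt{rs}\,t_{k+1}/\eta$ in their notation. We call $\lambda$ the \emph{shift}. For the standard parameter rules it grows linearly in $k$, so a Cholesky-based implementation needs a new factorization at every iteration. A factorization is usually much more expensive than a solve with stored factors, and splitting solvers try to reuse their factors for this reason \cite{Boyd}. This leads to the question of how many different matrices \eqref{eq:matrix} an accelerated method must use.

Earlier work gives upper bounds for particular methods. On a $1$-smooth, $\mu$-strongly convex problem, Douglas--Rachford splitting with a fixed step $\lambda$ halves its error in $\bigO(\lambda+1/(\lambda\mu))$ iterations \cite{GB}. The same quantity governs the Hermitian/skew-Hermitian splitting iteration \cite{BGN}. Together with Tikhonov regularization, this gives accuracy $\eps$ in $\bigO(\eps^{-1/2}\log(1/\eps))$ iterations with one shift, provided that the proximal maps of $f$ and $g$ are available. The algorithm of \cite{HF} has no logarithmic factor, but it uses of the order of $\eps^{-1/2}$ shifts. The lower bounds of \cite{OX,ZHZ,KB} for bilinear problems, and those of \cite{Nem,DEM} for linear equations, access the matrix only through products and do not cover such methods. We know of no earlier lower bound that depends on the number of shifts.

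This paper answers the question up to absolute constants. We use the black-box model of Section~\ref{sec:prelim}, in which the dimension is unrestricted and the target accuracy $\eps\le2^{-10}$ is known. The smoothness constants, $\|K\|$ and the initial distance are at most one. Our contributions are the following.

{\bf (a) Prescribed shifts.} For every set $\Lambda\subset(0,\infty)$ of admissible shifts, the optimal number of oracle calls is of the order
\begin{equation}\label{def:I}
\cI_\Lambda(\eps):=\int_\eps^1\ \inf_{\lambda\in\Lambda\cup\{1\}}\Big(\lambda+\frac1{\lambda\mu}\Big)\,\frac{d\mu}{\mu},
\end{equation}
for both the gap and the residual. A deterministic algorithm attains this order. The lower bound holds for randomized methods, needs no linear span assumption, and counts only the calls that involve $K$. It shows that shifts can be too large as well as too small: a method of complexity $\bigO(\eps^{-1/2})$ must, on some problem, spend a constant fraction of its calls on shifts of order $\eps^{-1/2}$. In this sense the size of the shifts in \cite{HF} is forced.

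{\bf (b) A limited number of shifts.} If a method may choose $p$ shifts freely and adaptively, the optimal number of calls is $\Theta\big(\sqrt{\eps^{-1}\log^{(p)}(1/\eps)}\big)$, uniformly in $p\ge0$. Equivalently, the best worst-case error after $N$ calls has the following order.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|ccccc}
distinct shifts & $0$ & $1$ & $2$ & $3$ & $\log^*N$\\ \hline
optimal error & $1/N$ & $\log N/N^2$ & $\log\log N/N^2$ & $\log\log\log N/N^2$ & $1/N^2$
\end{tabular}
\end{center}
So the $N$ different matrices used in \cite{HF} can be replaced by $\log^*N$ matrices, and this number is optimal up to an additive constant. For $p\ge1$ the result also holds without any bound on $\|K\|$.

Several of our tools are known. The lower bound combines a new two-block instance with the classical use of Blaschke products in rational approximation \cite{Walsh,BR}, and with a rational version of the reduction of adaptive algorithms to block Krylov methods \cite{Chewi}. The algorithm combines a constant-parameter form of the step in \cite{HF} with a smoothed gap \cite{TFC} and accumulative regularization \cite{AZ,LOZ}. We prove the versions that we need.

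\subsection{Organization}

Section~\ref{sec:prelim} introduces the oracle model and the elementary properties of \eqref{def:I}. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:upper} gives the matching algorithm. Section~\ref{sec:number} optimizes over the shifts and proves the statements in (a) and (b). Section~\ref{sec:concl} contains final comments.

\section{Preliminaries}\label{sec:prelim}

Following \cite{HF}, we write
\[
z=(x,y),\qquad h(z):=f(x)+g(y),\qquad S:=\begin{pmatrix}0&K^\top\\-K&0\end{pmatrix},\qquad F(z):=\nabla h(z)+Sz .
\]
The matrix $S$ is skew-symmetric, $F$ is monotone, and the zeros of $F$ are the saddle points of \eqref{prob}.

\begin{assumption}\label{ass}
The functions $f$ and $g$ are convex with $1$-Lipschitz gradients, $\|K\|\le1$, and there is a saddle point $z^*$ with $\|z^*\|\le1$.
\end{assumption}

A problem with smoothness constants and $\|K\|$ at most $L$, and initial distance at most $R$, reduces to this case by translation and scaling. Gaps are then measured in units of $LR^2$, residuals in units of $LR$, and shifts in units of $1/L$.

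For $w=(\tilde x,\tilde y)$, define
\[
Q(z,w):=\cL(x,\tilde y)-\cL(\tilde x,y)=h(z)-h(w)+\ip{Sw}{z}.
\]
This function is convex in $z$ and concave in $w$. Since $\ip{Sw}{z}=\ip{Sz}{z-w}=\ip{Sw}{z-w}$, the convexity and smoothness of $h$ give
\begin{equation}\label{eq:Q}
\max\Big\{\ip{F(w)}{z-w},\ \ip{F(z)}{z-w}-\tfrac12\|z-w\|^2\Big\}\le Q(z,w)\le\ip{F(z)}{z-w}.
\end{equation}
The two error measures of \cite{HF} are the stationarity residual $\|F(z)\|$ and the primal-dual gap
\[
\cG(z):=Q(z,z^*)=h(z)-h(z^*)-\ip{\nabla h(z^*)}{z-z^*}.
\]

A \emph{method} knows $n$, $m$ and the target accuracy $\eps$. It learns about the problem through three kinds of calls:
\begin{itemize}
\item a \emph{gradient call} returns $f(x)$, $g(y)$ and $\nabla h(z)$;
\item a \emph{product} returns $Sz$;
\item a \emph{solve with shift} $\lambda>0$ returns $(I+\lambda S)^{-1}z$.
\end{itemize}
The kind of each call, its arguments $z$ and $\lambda$, and the final output are arbitrary measurable functions of the previous answers and a random seed. The equation $(I+\lambda S)(\tilde x,\tilde y)=(x,y)$ is equivalent to
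\[
(I+\lambda^2K^\top K)\tilde x=x-\lambda K^\top y,\qquad \tilde y=y+\lambda K\tilde x .
\]
Hence one factorization of \eqref{eq:matrix} serves all solves with shift $\lambda$. An iteration of the algorithm in \cite{HF} takes $\bigO(1)$ calls.

Fix one of the two error measures. A method \emph{reaches accuracy} $\eps$ if, on every problem satisfying Assumption~\ref{ass} in every dimension, its output has error at most $\eps$ with probability at least $1/2$. Let $N_\Lambda(\eps)$ be the least $N$ for which some method reaches accuracy $\eps$ with at most $N$ calls in every run and with all shifts in $\Lambda$. Define $N_p(\eps)$ in the same way for methods that use at most $p$ distinct shifts in every run. Our results hold for either error measure. Throughout, $0<\eps\le2^{-10}$, and $\asymp$ denotes equality up to absolute positive factors.

For $\lambda>0$ and $0<\mu\le1$, set
\[
c(\lambda,\mu):=\lambda+\frac1{\lambda\mu},\qquad c_\Lambda(\mu):=\inf_{\lambda\in\Lambda\cup\{1\}}c(\lambda,\mu),\qquad \mu_j:=2^{-j},\qquad c_j:=c_\Lambda(\mu_j).
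\]
Then $c(\lambda,\mu)\ge2/\sqrt\mu$. The function $c_\Lambda(\mu)$ is nonincreasing and $\mu c_\Lambda(\mu)$ is nondecreasing, so $c_j\le c_{j+1}\le2c_j$. The integral of $c_\Lambda(\mu)/\mu$ over $[\mu_{j+1},\mu_j]$ lies between $c_j\ln2$ and $2c_j\ln2$. Extending a nonempty sum of consecutive $c_j$ by one term multiplies it by at most $3$. Therefore
\begin{equation}\label{eq:dyadic}
\cI_\Lambda(\eps)\asymp\sum_{j=0}^Jc_j\asymp\sum_{j=4}^Jc_j
\qquad\text{if }J\ge4\text{ and }|J-\log_2(1/\eps)|\le8 .
\end{equation}

The following lemma will combine lower bounds from different scales. Its proof uses the standard discretization of quasi-concave functions from interpolation theory \cite{BK}.

\begin{lemma}\label{lem:select}
For every $\Lambda\subset(0,\infty)$ and $J\ge4$, there is a set $\cA\subset\{4,\dots,J\}$ such that
\begin{itemize}
\item[(i)] $\sum_{j=4}^Jc_j\le4\sum_{j\in\cA}(J-j+1)c_j$;
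\item[(ii)] $\sum_{j\in\cA}c_j/c(\lambda,\mu_j)\le9$ for every $\lambda\in\Lambda\cup\{1\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $j_0=J$. While $j_i>4$, let $j_{i+1}$ be the largest integer $j\in[4,j_i)$ satisfying both
\begin{equation}\label{eq:select}
c_j\le c_{j_i}/2\qquad\text{and}\qquad\mu_jc_j\ge2\mu_{j_i}c_{j_i},
\end{equation}
and let $j_{i+1}=4$ if there is none. Let $\cA$ be the set of all $j_i$.

The index $j_{i+1}+1$ violates one of the inequalities \eqref{eq:select}. If it violates the second, then so does every $j\in(j_{i+1},j_i]$, because $\mu_jc_j$ is nonincreasing in $j$. In that case $c_j<2^{1+j-j_i}c_{j_i}$ on this range. If it violates the first, then $c_j\le c_{j_i}<2c_{j_{i+1}+1}\le4c_{j_{i+1}}$ on this range. In both cases,
\[
\sum_{j_{i+1}<j\le j_i}c_j\le4c_{j_i}+4(J-j_{i+1})c_{j_{i+1}}.
\]
Summing over $i$ and adding $c_4$ gives (i).

For (ii), every term is at most $1$. This handles $j=4$. As $j$ increases through $\cA\setminus\{4\}$, the number $c_j$ at least doubles at each step and $\mu_jc_j$ at least halves. If $\lambda^2\mu_j\ge1$, the term is at most $c_j/\lambda\le2$, so these terms sum to at most $4$. If $\lambda^2\mu_j<1$, the term is at most $\lambda\mu_jc_j\le2$, and these terms also sum to at most $4$.
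\end{proof}

\section{Lower complexity bound for methods with linear solves}\label{sec:lower}

In this section, we construct for each $\mu$ a problem on which a solve with shift $\lambda$ makes relative progress $\bigO(\mu+1/c(\lambda,\mu))$. The hard instance is a direct sum of such problems.

\subsection{A quadratic saddle problem}

Let $0<\mu\le1/16$, $\sigma=\sqrt\mu$ and $b\in\R^d$, and let $T$ be a real symmetric $d\times d$ matrix with $\|T\|\le1/2$. For $x=(x',x'')$ and $y=(y',y'')$ in $\R^d\times\R^d$, define
\begin{equation}\label{eq:block}
f(x)=\tfrac12\|x''\|^2-\ip{b}{x'},\qquad g(y)=\tfrac12\|y''\|^2,\qquad K=\begin{pmatrix}T&\sigma I\\\sigma I&0\end{pmatrix}.
\end{equation}
Both gradients are $1$-Lipschitz and $\|K\|\le3/4$. Identify $z$ with the pair of complex vectors $z'=x'+\ii y'$ and $z''=x''+\ii y''$. Then $S$ acts as $-\ii K$, and the components of $F(z)$ are
\[
F'=-b-\ii Tz'-\ii\sigma z'',\qquad F''=z''-\ii\sigma z'.
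\]
The unique saddle point is
\[
z^*=(v^*,\ii\sigma v^*),\qquad v^*:=(\mu-\ii T)^{-1}b .
\]
Since $F'+\ii\sigma F''=(\mu-\ii T)(z'-v^*)$, we have
\[
z''-\ii\sigma v^*=F''+\ii\sigma(\mu-\ii T)^{-1}(F'+\ii\sigma F'').
\]
As $\|(\mu-\ii T)^{-1}\|\le1/\mu$, this vector has norm at most $2\|F''\|+\|F'\|/\sigma\le2\|F(z)\|/\sigma$. Setting $\hat v=z''/(\ii\sigma)$, we obtain
\begin{equation}\label{eq:errors}
\cG(z)=\frac\mu2\|\hat v-v^*\|^2,\qquad\|F(z)\|\ge\frac\mu2\|\hat v-v^*\| .
\end{equation}
Moreover, the equation $(I+\lambda S)w=z$ is equivalent to
\begin{equation}\label{eq:pole}
(\zeta-\ii T)w'=\frac{z'}\lambda+\ii\sigma z'',\qquad w''=z''+\ii\lambda\sigma w',\qquad\text{where }\zeta:=\frac1\lambda+\lambda\mu=\mu\,c(\lambda,\mu).
\end{equation}
Thus the solution involves the resolvent of $\ii T$ at $\mu$, whereas every shift gives a resolvent at a point $\zeta\ge2\sqrt\mu$.

A \emph{query with pole} $\zeta\in[2\sqrt\mu,\infty]$ takes $v\in\C^d$ and returns $(\zeta-\ii T)^{-1}v$ if $\zeta<\infty$, and $Tv$ if $\zeta=\infty$. Each product or solve for \eqref{eq:block} can be simulated by one query. For poles $\zeta_1,\dots,\zeta_N$ and $0\le k\le N$, put
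\[
\cR_k:=\Big\{\frac{P(t)}{\prod_{l=1}^k(1+t^2/\zeta_l^2)}:\ P\in\C[t],\ \deg P\le2k\Big\},\qquad X:=\sum_{k=1}^N\Big(2\mu+\frac\mu{\zeta_k}\Big),
\]
with the convention $1/\infty=0$.

\subsection{Complexity analysis}

We first find one spectral measure that is hard for all choices of poles.

\begin{lemma}\label{lem:rational}
Let $0<\mu\le1/16$ and $N\ge0$. There is a finitely supported probability measure $\nu$ on $[-\frac12,\frac12]$ such that, for all $\zeta_1,\dots,\zeta_N\in[2\sqrt\mu,\infty]$ and all $r\in\cR_N$,
\[
\int|1-(\mu-\ii t)r(t)|^2\,d\nu(t)\ge\tfrac12e^{-6X}.
\]
\end{lemma}

\begin{proof}
The map $t(\omega)=\frac\ii4(\omega-\omega^{-1})$ is injective on the open unit disc, has a simple pole at $0$, and sends the unit circle onto $[-\frac12,\frac12]$. It satisfies $\ii t(\pm e^{-s})=\pm\frac12\sinh s$. Define $s_k\in(0,\infty]$ by $\sinh s_0=2\mu$ and $\sinh s_k=2\zeta_k$ for $k\ge1$, and let $\omega_k=e^{-s_k}$. Let $\nu_0$ be the image under $t$ of the Poisson measure of the point $\omega_0$ on the unit circle. This measure depends only on $\mu$.

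Set $E(t)=1-(\mu-\ii t)r(t)$. Then $E(t(\omega_0))=1$, and $E$ is a polynomial of degree at most $2N+1$ divided by $\prod_k(1+t^2/\zeta_k^2)$. Each finite $\zeta_k$ contributes at most simple poles of $E(t(\omega))$ at $\pm\omega_k$. The only other possible pole in the closed disc is at $0$, and its order is at most $1+2\,\#\{k:\zeta_k=\infty\}$. Hence, with
\[
B(\omega):=\omega\prod_{k=1}^N\frac{\omega^2-\omega_k^2}{1-\omega_k^2\omega^2},
\]
the function $B(\omega)E(t(\omega))$ is holomorphic near the closed disc. Since $|B|=1$ on the circle, the Poisson formula and the Cauchy--Schwarz inequality give $\int|E|^2d\nu_0\ge B(\omega_0)^2$.

For $k\ge1$,
\[
\frac{\omega_0^2-\omega_k^2}{1-\omega_0^2\omega_k^2}=\frac{1-\chi_k}{1+\chi_k},\qquad
\chi_k:=\frac{\tanh s_0}{\tanh s_k}\le2\mu\Big(1+\frac1{2\zeta_k}\Big)\le\frac14 .
\]
On $[0,\frac14]$ we have $(1-\chi)/(1+\chi)\ge e^{-3\chi}$. Also $\omega_0^2\ge e^{-4\mu}\ge3/4$. Therefore $\int|E|^2d\nu_0\ge\frac34e^{-6X}$.

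It remains to discretize $\nu_0$. Every $|E|^2$ is a positive multiple of a function
\[
|P(t)|^2\prod_{k=1}^N(1+\xi_kt^2)^{-2},\qquad 0\le\xi_k\le\frac1{4\mu},
\]
where $\deg P\le2N+1$ and the coefficient vector of $P$ has norm one. These functions form a compact, hence equicontinuous, subset of $C[-\frac12,\frac12]$. Their $\nu_0$-integrals are positive because $\nu_0$ has no atoms, so they have a positive minimum. Take a sufficiently fine partition of the interval and move the mass of each cell to one point of that cell. The resulting measure $\nu$ retains at least $2/3$ of each of these integrals.
\end{proof}

The next lemma passes from rational functions to arbitrary adaptive procedures. As in \cite{Chewi}, rotation invariance makes each new query direction equivalent to a Gaussian vector.

\begin{lemma}\label{lem:adaptive}
Let $0<\mu\le1/16$, $N\ge0$, $R>0$ and $0<\delta<1$. There exist $d$, a vector $b\in\R^d$, and a random symmetric matrix $T$ with $\|T\|\le1/2$ and $\|v^*\|=R$, such that the following holds. For every deterministic procedure making $N$ adaptive queries, with probability at least $1-\delta$ its output $\hat v\in\C^d$ satisfies
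\[
\|\hat v-v^*\|^2\ge\tfrac14R^2e^{-6X},
\]
where $X$ is computed from the poles used in the run.
\end{lemma}

\begin{proof}
Let the measure $\nu$ of Lemma~\ref{lem:rational} have masses $\nu_l>0$ at points $t_l$, $1\le l\le n_0$. Choose an integer $D\ge n_0(4N+4)/\delta$, and write $\R^d$ as an orthogonal sum of subspaces $H_1,\dots,H_{n_0}$ of dimension $D$. Let $T_0$ act on $H_l$ as multiplication by $t_l$. Let $b=\sum_lb_l$, where $b_l\in H_l$ and $\|b_l\|^2=R^2\nu_l(\mu^2+t_l^2)$. Let $U$ be Haar distributed on the group of orthogonal matrices that fix $b$, and set $T=U^\top T_0U$. Then $Uv^*=(\mu-\ii T_0)^{-1}b$ has norm $R$.

We generate $U$ during the run. At each moment $U$ has been specified on a real subspace $V$, initially $\R b$. Given the past, its restriction to $V^\perp$ is a uniformly distributed isometry onto $(UV)^\perp$. By the invariance of Haar measure, this property is preserved by the following two operations on a real vector $v$ determined by the past.
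\begin{itemize}
\item \emph{Revealing $Uv$.} If $v\notin V$, the image of the normalized component of $v$ in $V^\perp$ is uniform on the unit sphere of $(UV)^\perp$. We generate it by projecting a fresh standard Gaussian vector $\gamma\in\R^d$ onto $(UV)^\perp$ and normalizing. The space $UV$ becomes $UV+\R\gamma$.
\item \emph{Revealing $U^\top v$.} We sample this vector from its conditional law. The space $UV$ becomes $UV+\R v$.
\end{itemize}
The answer to a query has the form $U^\top\phi(T_0)Uv$, where $\phi(t)=t$ or $\phi(t)=(\zeta-\ii t)^{-1}$. Treating real and imaginary parts separately, we compute it by two operations of the first type followed by two of the second. At the end we reveal $U\hat v$. So at most $2N+2$ Gaussian vectors are used, and we draw $2N+2$ independent ones in advance.

Let $Y_l$ be the span of the $H_l$-components of these Gaussian vectors, and let $Y$ be the complex span of $Y_1,\dots,Y_{n_0}$. It is invariant under every function of $T_0$. The complex subspaces
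\[
Z_k:=\{r(T_0)b:r\in\cR_k\}+Y
\]
increase with $k$, contain all the Gaussian vectors, and are closed under conjugation. Since $(\zeta-\ii t)^{-1}=(\zeta+\ii t)/(\zeta^2+t^2)$, the function $\phi$ of the $k$th query satisfies $\phi(T_0)Z_{k-1}\subset Z_k$. By induction, $UV\subset Z_k$ after $k$ queries. Hence $U\hat v\in r(T_0)b+Y$ for some $r\in\cR_N$, and
\begin{equation}\label{eq:dist}
\|\hat v-v^*\|^2\ge\sum_l\Big|r(t_l)-\frac1{\mu-\ii t_l}\Big|^2\operatorname{dist}(b_l,Y_l)^2 .
\end{equation}

Each $Y_l$ is a uniformly distributed subspace of $H_l$ of dimension $2N+2$. The squared norm of the projection of $b_l$ onto it has mean $(2N+2)\|b_l\|^2/D$. By Markov's inequality and a union bound, with probability at least $1-\delta$ we have $\operatorname{dist}(b_l,Y_l)^2\ge\|b_l\|^2/2$ for all $l$. On this event the right-hand side of \eqref{eq:dist} is at least $\frac12R^2\int|1-(\mu-\ii t)r(t)|^2d\nu$. Lemma~\ref{lem:rational} holds for all poles and all $r$ simultaneously, so it gives the claim.
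\end{proof}

\begin{theorem}\label{thm:lower}
Let $0<\eps\le2^{-10}$, $N\ge0$ and $J=\lfloor\log_2(1/\eps)\rfloor-6$. There are fixed convex quadratic functions $f,g$ and a random matrix $K$, always satisfying Assumption~\ref{ass}, with the following property. Consider any randomized method that makes at most $N$ products and solves in total, and any number of gradient calls. Outside an event of probability at most $1/10$, if its output satisfies $\min\{\cG(z),\|F(z)\|\}\le\eps$, then:
\begin{itemize}
\item[(i)] The shifts $\lambda_1,\lambda_2,\dots$ of its solves, listed with repetitions, satisfy
\[
X_j:=2N\mu_j+\sum_k\frac1{c(\lambda_k,\mu_j)}\ge\frac{J-j+1}{18},\qquad4\le j\le J .
\]
\item[(ii)] If $\Lambda$ is the set of shifts used in the run, then $\cI_\Lambda(\eps)\le CN$, where $C$ is an absolute constant.
\end{itemize}
\end{theorem}

\begin{proof}
For $4\le j\le J$, take independent problems \eqref{eq:block} given by Lemma~\ref{lem:adaptive} with
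\[
\mu=\mu_j,\qquad R^2=R_j^2:=\tfrac14\,2^{-(J-j)/2},\qquad\delta=\frac1{10J},
\]
and form their direct sum. It satisfies Assumption~\ref{ass}, because
\[
\|z^*\|^2=\sum_j(1+\mu_j)R_j^2\le\frac{17}{64(1-2^{-1/2})}<1 .
\]

We may add unused products so that the method makes exactly $N$ products and solves. Fix $j$, and condition on the random seed and on all blocks other than the $j$th. The method is then a deterministic procedure making $N$ queries to the matrix $T$ of block $j$. Gradient calls need no query, since $f$ and $g$ are fixed. By \eqref{eq:pole}, the quantity $X$ for this procedure equals $X_j$.

Both $\cG$ and $\|F\|^2$ are sums of nonnegative contributions from the blocks. Lemma~\ref{lem:adaptive}, \eqref{eq:errors} and a union bound show that, with probability at least $9/10$,
\[
\min\{\cG(z),\|F(z)\|\}\ge\tfrac18\mu_jR_j^2e^{-6X_j}=2^{-J-5+(J-j)/2}e^{-6X_j}\qquad\text{for all }j .
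\]
If the left-hand side is at most $\eps\le2^{-J-6}$, then $X_j\ge\frac{\ln2}{12}(J-j+2)$. This implies (i).

For (ii), apply Lemma~\ref{lem:select} to the set $\Lambda$ of the run. Since $2\mu_j\le3/c(1,\mu_j)$ for $j\ge4$,
\[
\frac1{72}\sum_{j=4}^Jc_j\le\sum_{j\in\cA}c_jX_j
\le3N\sum_{j\in\cA}\frac{c_j}{c(1,\mu_j)}+\sum_k\sum_{j\in\cA}\frac{c_j}{c(\lambda_k,\mu_j)}\le36N .
\]
Now \eqref{eq:dyadic} gives (ii).
\end{proof}

\begin{remark}
Since $f$ and $g$ are fixed, Theorem~\ref{thm:lower} also covers methods that use their proximal maps or conjugates. In addition, the matrix in \eqref{eq:block} has the inverse
\[
K^{-1}=\begin{pmatrix}0&\sigma^{-1}I\\\sigma^{-1}I&-\mu^{-1}T\end{pmatrix}.
\]
A call returning $S^{-1}z$, which corresponds to an infinite shift, can therefore be counted as a product. In particular, a method with access to $S$ and $S^{-1}$, but to no finite shift, still needs $\Omega(1/\eps)$ calls.
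\end{remark}

\section{Fast primal-dual algorithm with prescribed shifts}\label{sec:upper}

In this section, we attain the bound $\cI_\Lambda(\eps)$. The algorithm approximately solves a sequence of regularized equations
\begin{equation}\label{eq:reg}
F(z^\circ)+\mu(z^\circ-u)=0,
\end{equation}
in which $\mu$ first decreases and then increases. Each equation has a unique solution $z^\circ$, because its operator is continuous and strongly monotone.

\subsection{Constant-shift sweeps and the primal-dual scheme}

A \emph{sweep} for $(\mu,u)$ has parameters $a\in(0,1]$ and $\beta>0$. Starting from $z_0=v_0$, it performs $M=\lceil9/a+18\beta/\mu\rceil$ steps of the form
\begin{equation}\label{eq:step}
\begin{cases}
\bar z_k=(1-a)z_k+av_k,\\
\nabla h(\bar z_k)+S\tilde v_{k+1}+\mu(\tilde v_{k+1}-u)+\beta(v_{k+1}-v_k)=0,\\
z_{k+1}=(1-a)z_k+a\tilde v_{k+1}.
\end{cases}
\end{equation}
With $W=1+a(M-1)$, it returns
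\begin{equation}\label{eq:avg}
z^+:=\frac1W\Big(z_M+a\sum_{k=1}^{M-1}z_k\Big)=\frac1W\Big((1-a)z_0+a\sum_{k=1}^M\tilde v_k\Big).
\end{equation}
The second equality follows by summing the last line of \eqref{eq:step}. Both expressions are convex combinations.

To specify the step, choose $\lambda\in\Lambda\cup\{1\}$ with $c(\lambda,\mu)\le2c_\Lambda(\mu)$, taking a minimizer when $\Lambda$ is finite.
\begin{itemize}
\item \emph{Implicit sweep.} If $1<\lambda\le1/(2\mu)$, let $a=\beta=1/\lambda-\mu\in[\frac1{2\lambda},\frac1\lambda]$ and
\[
v_{k+1}=\tilde v_{k+1}=\lambda(I+\lambda S)^{-1}\big(\beta v_k+\mu u-\nabla h(\bar z_k)\big).
\]
Here $M\le19\,c(\lambda,\mu)$.
\item \emph{Explicit sweep.} Otherwise, let $a=1$, $\beta=2$ and
\[
\tilde v_{k+1}=\frac{2v_k+\mu u-\nabla h(\bar z_k)-Sv_k}{2+\mu},\qquad v_{k+1}=\tilde v_{k+1}-\tfrac12S(\tilde v_{k+1}-v_k).
\]
Here $c(\lambda,\mu)\ge1/(2\mu)$, so $M\le46/\mu\le92\,c(\lambda,\mu)$.
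\end{itemize}
In both cases \eqref{eq:step} holds, the sweep takes $\bigO(c_\Lambda(\mu))$ calls, and
\begin{equation}\label{eq:relerr}
\beta\|v_{k+1}-\tilde v_{k+1}\|^2\le(\beta-a)\|\tilde v_{k+1}-v_k\|^2 .
\end{equation}
Only the explicit sweep needs $\|K\|\le1$ for \eqref{eq:relerr}.

\begin{remark}
The implicit sweep evaluates $S$ at $z_{k+1}+\frac{1-a}{a}(z_{k+1}-z_k)$. This is the correction used in \cite{HF}, with its coefficient held constant. The explicit sweep uses Tseng's forward-backward-forward correction \cite{Tseng}. The second loop below is a form of accumulative regularization \cite{AZ,LOZ}.
\end{remark}

\begin{algorithm}[H]
\caption{Primal-dual algorithm for \eqref{prob} with shifts in $\Lambda$}\label{alg}
\begin{algorithmic}
\State Set $J=\lceil\log_2(1/\eps)\rceil+7$ and $z=u=0$.
\For{$j=0,1,\dots,J$}
\State Update $z$ by three successive sweeps for $(\mu_j,0)$.
\EndFor
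\For{$j=J-1,J-2,\dots,0$}
\State Replace $u$ by $(u+z)/2$, then update $z$ by two successive sweeps for $(\mu_j,u)$.
\EndFor
\State Return $z$.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis}

To avoid logarithmic losses, we need an error measure that is stable when $\mu$ is halved or doubled. We use a scaled smoothed gap (cf.\ \cite{TFC}). For a vector $q$, define $\rho_\mu(z,q)\ge0$ by
\[
\rho_\mu(z,q)^2:=\mu\sup_w\Big\{Q(z,w)+\ip{q}{z-w}-\frac\mu4\|z-w\|^2\Big\}.
\]

\begin{lemma}\label{lem:rho}
Let $h$ be convex with $1$-Lipschitz gradient, and let $0<\mu\le1$. Then
\begin{itemize}
\item[(i)] $\sqrt{\mu/3}\,\|F(z)+q\|\le\rho_\mu(z,q)\le\|F(z)+q\|$;
\item[(ii)] $\rho_{\mu/2}(z,q)\le\rho_\mu(z,q)\le\sqrt2\,\rho_{\mu/2}(z,q)$;
\item[(iii)] $\rho_\mu(z,q+\tilde q)^2\le2\rho_\mu(z,q)^2+2\|\tilde q\|^2$;
\item[(iv)] $\rho_\mu(z,\mu(z-u))^2\ge\frac34\mu^2\|z-z^\circ\|^2$, where $z^\circ$ solves \eqref{eq:reg}.
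\end{itemize}
\end{lemma}

\begin{proof}
For (i), insert the two bounds in \eqref{eq:Q} that involve $F(z)$ and maximize the resulting quadratic functions.

The function $\varphi(e)=Q(z,z-e)+\ip qe$ is concave and $\varphi(0)=0$. Hence
\[
\frac\mu2\Big(\varphi(e)-\frac\mu8\|e\|^2\Big)\le\mu\Big(\varphi(e/2)-\frac\mu4\|e/2\|^2\Big),
\]
which gives the first inequality in (ii). The second holds because $\rho_\mu^2/\mu$ is nonincreasing in $\mu$.

From $\ip{\tilde q}{e}\le\frac\mu8\|e\|^2+\frac2\mu\|\tilde q\|^2$ we get $\rho_\mu(z,q+\tilde q)^2\le2\rho_{\mu/2}(z,q)^2+2\|\tilde q\|^2$. Together with (ii), this gives (iii).

For (iv), take $w=z^\circ$ and use $Q(z,z^\circ)\ge\ip{F(z^\circ)}{z-z^\circ}=-\mu\ip{z^\circ-u}{z-z^\circ}$.
\end{proof}

\begin{lemma}\label{lem:sweep}
Under Assumption~\ref{ass}, every sweep for $(\mu,u)$ satisfies
\[
\rho_\mu\big(z^+,\mu(z^+-u)\big)\le\tfrac12\rho_\mu\big(z_0,\mu(z_0-u)\big).
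\]
For an implicit sweep, no bound on $\|K\|$ is needed.
\end{lemma}

\begin{proof}
Put $\Phi_w(z)=Q(z,w)+\mu\ip{w-u}{z-w}$ and
\[
\Psi(z):=\frac1\mu\rho_\mu(z,\mu(z-u))^2=\sup_w\Big\{\Phi_w(z)+\frac{3\mu}4\|z-w\|^2\Big\}.
\]
By Lemma~\ref{lem:rho}(i), $\Psi$ is finite and nonnegative. Fix $w$ and abbreviate $\tilde v=\tilde v_{k+1}$. Since $z_{k+1}-\bar z_k=a(\tilde v-v_k)$, smoothness and convexity give
\[
h(z_{k+1})\le(1-a)h(z_k)+ah(w)+a\ip{\nabla h(\bar z_k)}{\tilde v-w}+\frac{a^2}2\|\tilde v-v_k\|^2 .
\]
The function $\Phi_w-h$ is affine, and $\ip{Sw}{\tilde v}=\ip{S\tilde v}{\tilde v-w}$. Using \eqref{eq:step}, we obtain
\begin{align*}
\Phi_w(z_{k+1})-(1-a)\Phi_w(z_k)
&\le a\ip{\nabla h(\bar z_k)+S\tilde v+\mu(w-u)}{\tilde v-w}+\frac{a^2}2\|\tilde v-v_k\|^2\\
&=-a\mu\|\tilde v-w\|^2+a\beta\ip{v_k-v_{k+1}}{\tilde v-w}+\frac{a^2}2\|\tilde v-v_k\|^2 .
\end{align*}
The identity
\[
2\ip{v_k-v_{k+1}}{\tilde v-w}=\|v_k-w\|^2-\|v_{k+1}-w\|^2-\|v_k-\tilde v\|^2+\|v_{k+1}-\tilde v\|^2
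\]
and \eqref{eq:relerr} then yield
\[
\Phi_w(z_{k+1})-(1-a)\Phi_w(z_k)+a\mu\|\tilde v_{k+1}-w\|^2\le\frac{a\beta}2\big(\|v_k-w\|^2-\|v_{k+1}-w\|^2\big).
\]

Sum over $0\le k<M$ and add $(1-a)\mu\|z_0-w\|^2$ to both sides. Apply Jensen's inequality to $\Phi_w$ with the first expression in \eqref{eq:avg}, and to the squared norm with the second. This gives
\begin{align*}
W\big(\Phi_w(z^+)+\mu\|z^+-w\|^2\big)
&\le(1-a)\big(\Phi_w(z_0)+\mu\|z_0-w\|^2\big)+\frac{a\beta}2\|z_0-w\|^2\\
&\le\Psi(z_0)+\Big(\frac\mu4+\frac{a\beta}2\Big)\|z_0-w\|^2 .
\end{align*}
Since $W\ge aM\ge9+18a\beta/\mu$, it follows that
\[
\Phi_w(z^+)+\mu\|z^+-w\|^2\le\frac19\Psi(z_0)+\frac\mu{36}\|z_0-w\|^2 .
\]
By Lemma~\ref{lem:rho}(iv),
\begin{align*}
\frac\mu{36}\|z_0-w\|^2&\le\frac\mu{12}\big(\|z_0-z^\circ\|^2+\|z^+-z^\circ\|^2+\|z^+-w\|^2\big)\\
&\le\frac19\Psi(z_0)+\frac19\Psi(z^+)+\frac\mu{12}\|z^+-w\|^2 .
\end{align*}
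Taking the supremum over $w$ gives $\Psi(z^+)\le\frac29\Psi(z_0)+\frac19\Psi(z^+)$. Hence $\Psi(z^+)\le\frac14\Psi(z_0)$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $0<\eps\le2^{-10}$ and $\Lambda\subset(0,\infty)$. There is an absolute constant $C$ such that the following statements hold.
\begin{itemize}
\item[(i)] Under Assumption~\ref{ass}, Algorithm~\ref{alg} uses only shifts in $\Lambda$, makes at most $C\,\cI_\Lambda(\eps)$ calls, and returns $z$ with $\max\{\cG(z),\|F(z)\|\}\le\eps$.
\item[(ii)] Suppose that $\Lambda$ is finite and nonempty, with least element $\lambda_*\in[2,\eps^{-1/2}]$. Then a variant of the algorithm has the same guarantee when the bound on $\|K\|$ is removed from Assumption~\ref{ass}.
\end{itemize}
\end{theorem}

\begin{proof}
We first prove (i). There are at most five sweeps at each level $j$, so the bound on the number of calls follows from \eqref{eq:dyadic}.

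We claim that after level $j$ of the first loop,
\begin{equation}\label{eq:inv}
\rho_{\mu_j}(z,\mu_jz)\le\mu_j\qquad\text{and}\qquad\|z\|\le3 .
\end{equation}
For $u=0$, monotonicity gives $0\le\ip{F(z^\circ)}{z^\circ-z^*}=-\mu\ip{z^\circ}{z^\circ-z^*}$, so $\|z^\circ\|\le1$. Thus the first inequality in \eqref{eq:inv} implies the second, by Lemma~\ref{lem:rho}(iv). The first holds for $j=0$ by Lemma~\ref{lem:sweep}, since $\rho_1(0,0)\le\|F(0)\|\le2$. If \eqref{eq:inv} holds for $j$, then Lemma~\ref{lem:rho}(ii) and (iii) give
\[
\rho_{\mu_{j+1}}(z,\mu_{j+1}z)^2\le2\mu_j^2+2\mu_{j+1}^2\|z\|^2\le26\mu_{j+1}^2 .
\]
Three sweeps divide the left-hand side by at least $64$. This proves the claim.

Let $z^j$ and $u^j$ be the values after level $j$ of the second loop, and let $z^J$ and $u^J=0$ be the values at its start. Put $q^j=\mu_j(z^j-u^j)$ and $e_j=\rho_{\mu_j}(z^j,q^j)$. The update of $u$ ensures that $\mu_j(z^{j+1}-u^j)=q^{j+1}$. So level $j$ starts with error $\rho_{\mu_j}(z^{j+1},q^{j+1})\le\sqrt2\,e_{j+1}$, and it ends with $e_j\le e_{j+1}/2$. Applying Lemma~\ref{lem:rho}(iv) at both ends of the level gives
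\[
\|q^j-q^{j+1}\|=\mu_j\|z^j-z^{j+1}\|\le\frac2{\sqrt3}\big(\sqrt2\,e_{j+1}+e_j\big)\le3e_{j+1}.
\]
By \eqref{eq:inv}, $\sum_je_j\le2\mu_J$, $\|q^J\|\le3\mu_J$ and $\|z^J\|\le3$. Since $\mu_j\ge2\mu_J$ for $j<J$, we conclude that
\begin{equation}\label{eq:ascent}
\|q^j\|\le9\mu_J,\qquad\|z^j\|\le6\qquad\text{for all }j .
\end{equation}
Lemma~\ref{lem:rho}(i) now gives $\|F(z^0)\|\le\sqrt3\,e_0+9\mu_J\le11\mu_J$. By \eqref{eq:Q}, $\cG(z^0)\le7\|F(z^0)\|\le77\mu_J$. As $\mu_J\le\eps/128$, this proves (i).

For (ii), let $j_*=\lceil\log_2(2\lambda_*)\rceil<J$, and run both loops only over the levels $j\ge j_*$. For $\lambda>\lambda'$, the inequality $c(\lambda,\mu)\le c(\lambda',\mu)$ is equivalent to $\lambda\lambda'\mu\le1$. At the retained levels $\mu_j\le1/(2\lambda_*)$, so we may take the minimizing shift in $\Lambda$. It either equals $\lambda_*$ or is at most $1/(\lambda_*\mu_j)$. In both cases it lies in $[2,1/(2\mu_j)]$, and every sweep is implicit.

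Start from $z=-\lambda_*(I+\lambda_*S)^{-1}\nabla h(0)$. We have $z^*=(I+\lambda_*S)^{-1}(z^*-\lambda_*\nabla h(z^*))$ and $\|(I+\lambda_*S)^{-1}\|\le1$. Hence $\|z-z^*\|\le1+\lambda_*$ and $\|z\|\le2\lambda_*$. Since $F(z)=\nabla h(z)-\nabla h(0)-z/\lambda_*$, we get $\|F(z)+\mu_{j_*}z\|\le4\lambda_*$. Therefore $\bigO(\ln\lambda_*)$ sweeps establish \eqref{eq:inv} at level $j_*$, and the argument above applies up to \eqref{eq:ascent}.

At the last level of the second loop, perform $j_*$ extra sweeps. Then $e_{j_*}\le\mu_{j_*}\mu_J$, and Lemma~\ref{lem:rho}(i) gives the same bounds on the residual and the gap as before. The extra sweeps cost $\bigO(\lambda_*\ln\lambda_*)$ calls in total, because $c(\lambda_*,\mu_{j_*})\le\lambda_*+4$. Finally, $c_\Lambda(\mu)\ge\lambda_*$ on $[\lambda_*^{-2},\lambda_*^{-1}]\subset[\eps,1]$, so $\lambda_*\ln\lambda_*\le\cI_\Lambda(\eps)$.
\end{proof}

\section{Optimal number and size of the shifts}\label{sec:number}

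In this section, we minimize $\cI_\Lambda(\eps)$ over sets of a given size. Write $\kappa=1/\eps$ and
\[
\ell_0=\kappa,\qquad\ell_{j+1}=\max\{1,\ln\ell_j\},\qquad\log^{(p)}\kappa:=\ell_p,\qquad\log^*\kappa:=\min\{p:\ell_p=1\}.
\]

\begin{lemma}\label{lem:opt}
Uniformly in $p\ge0$ and $\kappa\ge2^{10}$,
\[
\inf_{|\Lambda|\le p}\cI_\Lambda(\eps)\asymp\sqrt{\kappa\,\ell_p}.
\]
For $p\ge1$, this order is attained by a nonempty set $\Lambda\subset[2,\sqrt\kappa]$.
\end{lemma}

\begin{proof}
For $p=0$ we have $\cI_\emptyset(\eps)=\ln\kappa+\kappa-1$. Let $p\ge1$.

We begin with the lower bound. Let $|\Lambda|\le p$ and write $\cI_\Lambda(\eps)=A\sqrt\kappa$. Since $c_\Lambda(\mu)\ge2/\sqrt\mu$, we have $A\ge2$. For $1\le s\le\ln\kappa$, the monotonicity of $c_\Lambda$ gives $s\,c_\Lambda(\eps e^s)\le A\sqrt\kappa$. So for some $\lambda\in\Lambda\cup\{1\}$, both $\lambda$ and $\kappa e^{-s}/\lambda$ are at most $A\sqrt\kappa/s$. This shift satisfies
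\begin{equation}\label{eq:window}
s\le\frac{A\sqrt\kappa}{\lambda}\le A^2e^s .
\end{equation}

Define $s_0=1$ and $s_{i+1}=2A^2e^{s_i}$. If $s_p\le\ln\kappa$, then by \eqref{eq:window} each of the $p+1$ disjoint intervals $[s_i,s_{i+1})$, $0\le i\le p$, contains a number $A\sqrt\kappa/\lambda$ with $\lambda\in\Lambda\cup\{1\}$. One of these numbers must come from $\lambda=1$, so $s_{p+1}>\sqrt\kappa$. If $s_p>\ln\kappa$, then $s_{p+1}>\kappa$. In either case $\kappa\le s_{p+1}^2$.

For $i\ge1$, put $y_i=4s_i$. Since $s_i\ge2A^2\ge8$, we have $y_{i+1}\le y_ie^{y_i/4}\le e^{y_i/2}$. Hence $\ell_1\le2\ln y_{p+1}\le y_p$, and inductively $\ell_j\le y_{p+1-j}$ for $1\le j\le p$. Thus $\ell_p\le y_1=8eA^2$, which is the lower bound.

For the upper bound we may assume $\ell_{p-1}>1$, since otherwise $p$ can be decreased without changing $\ell_p$. Define the increasing sequence
\begin{equation}\label{eq:shifts}
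\lambda_j=\frac{\sqrt\kappa}{\ell_j^2}\quad(0\le j<p),\qquad\lambda_p=\sqrt{\frac\kappa{\ell_p}},
\end{equation}
and let $\Lambda=\{\lambda_1,\dots,\lambda_p\}$. The intervals $[\eps,\lambda_p^{-2}]$ and $[\lambda_j^{-2},\lambda_{j-1}^{-2}]$, $1\le j\le p$, cover $[\eps,1]$. Since $\lambda_j/\lambda_{j-1}\le\ell_{j-1}^2$,
\[
\int_{\lambda_j^{-2}}^{\lambda_{j-1}^{-2}}c(\lambda_j,\mu)\frac{d\mu}\mu\le\lambda_j\Big(1+2\ln\frac{\lambda_j}{\lambda_{j-1}}\Big)\le5\ell_j\lambda_j,
\qquad
\int_\eps^{\lambda_p^{-2}}c(\lambda_p,\mu)\frac{d\mu}\mu\le\frac{2\kappa}{\lambda_p}.
\]
For $1\le j<p$ we have $\ell_j>1$, so $\ell_{j-1}=e^{\ell_j}\ge2\ell_j$. Consequently,
\[
\cI_\Lambda(\eps)\le\sqrt\kappa\Big(5\sum_{j=1}^{p-1}\frac1{\ell_j}+7\sqrt{\ell_p}\Big)\le17\sqrt{\kappa\ell_p}.
\]
If $\lambda<2$, then $c(1,\mu)\le2c(\lambda,\mu)$. Deleting the shifts below $2$ therefore at most doubles the integral. The remaining set lies in $[2,\sqrt\kappa]$ and contains $\lambda_p$.
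\end{proof}

\begin{theorem}\label{thm:main}
Let $0<\eps\le2^{-10}$. In the model of Section~\ref{sec:prelim}, the following statements hold for both the primal-dual gap and the stationarity residual.
\begin{itemize}
\item[(i)] For every $\Lambda\subset(0,\infty)$, we have $N_\Lambda(\eps)\asymp\cI_\Lambda(\eps)$.
\item[(ii)] For every $p\ge0$,
\[
N_p(\eps)\asymp\sqrt{\frac{\log^{(p)}(1/\eps)}{\eps}} .
\]
For $p\ge1$, this remains true when the bound on $\|K\|$ is removed from Assumption~\ref{ass}.
\item[(iii)] With $p=\log^*(1/\eps)$, we have $N_p(\eps)\asymp\eps^{-1/2}$. Conversely, if $N_p(\eps)\le A\eps^{-1/2}$, then $p\ge\log^*(1/\eps)-C_A$, where $C_A$ depends only on $A$.
\end{itemize}
All upper bounds are attained by deterministic methods.
\end{theorem}

\begin{proof}
The upper bounds in (i) and (ii) follow from Theorem~\ref{thm:upper} and Lemma~\ref{lem:opt}.

Suppose that a method reaches accuracy $\eps$ with at most $N$ calls, and run it on the random problem of Theorem~\ref{thm:lower}. With probability at least $\frac12-\frac1{10}$, it succeeds and the conclusions of that theorem hold. The set $\Lambda'$ of shifts used in such a run satisfies $\cI_{\Lambda'}(\eps)\le CN$. In (i) we have $\Lambda'\subset\Lambda$, so $\cI_\Lambda(\eps)\le\cI_{\Lambda'}(\eps)$. In (ii) we have $|\Lambda'|\le p$, and Lemma~\ref{lem:opt} applies. Enlarging the problem class preserves the lower bound.

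The first claim of (iii) is a special case of (ii). For the second, (ii) bounds $\ell_p$ by an absolute multiple of $A^2$. The number of further logarithms needed to reach $1$ then depends only on $A$.
\end{proof}

We finally show where the shifts of an accelerated method must lie.

\begin{theorem}\label{thm:size}
In the same model, the following statements hold.
\begin{itemize}
\item[(i)] Let $A\ge1$, $\Gamma=7000A$ and $\eps\le(2\Gamma)^{-2}$. Suppose that a method reaches accuracy $\eps$ with at most $A\eps^{-1/2}$ calls. Then on some problem satisfying Assumption~\ref{ass}, with probability at least $2/5$, it makes at least $\eps^{-1/2}/324$ solves with shifts in $[\Gamma^{-1}\eps^{-1/2},\Gamma\eps^{-1/2}]$.
\item[(ii)] A fixed set $\Lambda$ satisfies $N_\Lambda(\eps)=\bigO(\eps^{-1/2})$ as $\eps\to0$ if and only if there is $\Gamma>1$ such that $\Lambda\cap[t,\Gamma t]\ne\emptyset$ for all sufficiently large $t$.
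\end{itemize}
\end{theorem}

\begin{proof}
For (i), apply Theorem~\ref{thm:lower}(i) with $N=\lfloor A\eps^{-1/2}\rfloor$ and $j=J$. With probability at least $2/5$ we have $X_J\ge1/18$. By averaging, the same holds for some fixed problem. Since $\mu_J\le128\eps$, the term $2N\mu_J$ is at most $256A\sqrt\eps\le1/54$. A shift outside the stated interval contributes at most $\min\{1/\lambda,\lambda\mu_J\}\le128\sqrt\eps/\Gamma$ to $X_J$, so all such solves together contribute at most $1/54$. The remaining solves contribute at least $1/54$, and each contributes at most $\sqrt{\mu_J}/2\le6\sqrt\eps$. This proves (i).

For (ii), note that $\cI_\Lambda(\eps)\ge c_\Lambda(2\eps)\ln2$. By Theorem~\ref{thm:main}(i) and \eqref{def:I}, the bound $N_\Lambda(\eps)=\bigO(\eps^{-1/2})$ is therefore equivalent to $c_\Lambda(\mu)=\bigO(\mu^{-1/2})$. Since $\sqrt\mu\,c(\lambda,\mu)=\lambda\sqrt\mu+1/(\lambda\sqrt\mu)$, this means that for all small $\mu$ some element of $\Lambda$ lies within a bounded factor of $\mu^{-1/2}$.
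\end{proof}

\begin{remark}
The algorithm of \cite{HF} reaches a gap $\bigO(1/N^2)$ with $N$ distinct shifts, a constant fraction of which are of order $N$. By Theorem~\ref{thm:size}(i), shifts of this size are unavoidable. By Theorem~\ref{thm:main}, their number can be reduced to $\log^*N$ when the accuracy is known in advance. The residual of the output is then also $\bigO(1/N^2)$, compared with the $o(1/N)$ estimate in \cite{HF}. If one set of shifts must serve all accuracies, Theorem~\ref{thm:size}(ii) shows that a geometric progression suffices and that unbounded ratios between consecutive shifts do not.
\end{remark}

\section{Conclusion}\label{sec:concl}

We determined, up to absolute constants, the dimension-free oracle complexity of smooth convex-concave bilinear saddle point problems when the systems $I+\lambda^2K^\top K$ can be solved for only some shifts. Under Assumption~\ref{ass}, the complexity for a prescribed set of shifts is the integral \eqref{def:I}. With $p$ freely chosen shifts it is $\sqrt{\eps^{-1}\log^{(p)}(1/\eps)}$. Hence the accelerated rate of He and Fang requires an unbounded number of different linear systems, but $\log^*(1/\eps)$ of them are enough. The lower bounds use problems whose dimension grows with the accuracy, and they concern black-box solves with positive scalar shifts. They do not cover methods that diagonalize $K$, use complex or matrix-valued shifts, or factor matrices involving the Hessians of $f$ and $g$.

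\end{document}
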